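# Short paths between jointly diagonalisable matrices: A Frobenius norm bound independent of the matrix size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Commuting symmetric matrices share an orthonormal eigenbasis, and joint approximate diagonalisation fits such matrices to noisy data. The set of commuting $p$-tuples of $n\times n$ real symmetric, or Hermitian, matrices is not convex. This paper proves that any two of its points are nevertheless joined within it by a path whose Frobenius length is at most $C\min\{p,\log 2n\}^6$ times their Frobenius distance, where $C$ is an absolute constant. No eigenvalue gap or smallness condition is needed. The proof shows that an eigenvalue-weighted geodesic distance between eigenbases, taken up to order and sign, agrees with the off-diagonal residual to within such a factor. Consequently, every basis is joined to a globally optimal least-squares diagonaliser by a path on which the residual grows by at most such a factor. In the spectral norm, by contrast, no bound on path length independent of $n$ holds for four Hermitian matrices.

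*Keywords:* Joint diagonalisation; Commuting matrices; Geodesic distance; Normal paths; Optimisation on manifolds

## 1. Introduction

Let $A=(A_1,\dots,A_p)$ be a tuple of $n\times n$ real symmetric or Hermitian matrices. Least-squares joint diagonalisation [2] seeks an orthonormal $Y$ minimising the residual $\rho(Y)$, the Frobenius norm of the off-diagonal parts of all the $Y^*A_rY$. This amounts to finding the commuting tuple nearest to $A$. Since the commuting tuples do not form a convex set, it is natural to ask how far from convex the problem is, and whether it becomes worse as $n$ grows.

Manton [1] approached the problem geometrically, replacing the residual by distances between eigenbases considered up to order and sign. For additive noise he proposed a metric weighted by eigenvalue differences [1, Eq. (7)]. It matches the residual to first order, and its geometry was left open. A first-order match says little once the noise exceeds the eigenvalue gaps, as is typical for large $n$.

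This paper compares the two globally, for the metric determined by all $p$ matrices of a commuting tuple together. With $C$ an absolute constant, put
$$\kappa=C\min\{p,\log 2n\}^6 .\tag{1}$$
The weighted distance is shown to lie between the residual and $\kappa$ times the residual (Theorem 6). It follows that any two commuting tuples $A,B$ are joined by a path of commuting tuples of Frobenius length at most $(2\kappa+1)\|A-B\|$ (Corollary 7). It also follows that, for arbitrary data, every starting basis is joined to a global minimiser of $\rho$ by a path on which $\rho$ never exceeds $2\kappa+1$ times its starting value (Corollary 8). For fixed $p$, these factors are bounded independently of $n$ and of the eigenvalues.

The closest earlier work is that of Bhatia and Holbrook on short paths of normal matrices, that is, of commuting Hermitian pairs, in the spectral norm [3,4]. Local connectivity of commuting tuples in that norm is considered in [5]. Path length and Frobenius distance are compared in [6] for sets of matrices defined by rank. Results on almost commuting matrices [7–9] and on randomised joint diagonalisation [10] concern the distance to the commuting set, or finding a nearby point of it, rather than distances within it. The linear Frobenius bound for general commuting tuples appears to be new. The choice of norm matters: Section 4 shows that the spectral norm analogue is false for Hermitian quadruples.

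## 2. An eigenvalue-weighted distance

The real and complex cases are treated together. Let $\mathcal U_n$ be the orthogonal or unitary group, and let $\mathcal G_n$ be its sub-group of matrices with one non-zero entry in each column. Multiplying on the right by $\mathcal G_n$ reorders a basis and changes its signs or phases. The Frobenius norm is $\|\cdot\|$, with $\|A\|^2=\sum_r\|A_r\|^2$ for tuples, and the spectral norm is $\|\cdot\|_{\rm op}$. The Frobenius norm of the off-diagonal part of a tuple is $\operatorname{off}(A)$. The Euclidean and maximum norms of vectors are $|\cdot|$ and $|\cdot|_\infty$. The letter $C$ denotes absolute constants which may change from line to line.

A commuting tuple can be written $A=XDX^*$, where $X\in\mathcal U_n$ and $D=(D_1,\dots,D_p)$ is real diagonal. Its joint eigenvalues $a_1,\dots,a_n\in\mathbb R^p$ have coordinates $a_{jr}=(D_r)_{jj}$.

**Definition 1.** The $D$-length of a piecewise smooth path $X(t)$ in $\mathcal U_n$ is $\int|X^*\dot X|_D\,dt$, where
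$$|S|_D^2=\sum_{r=1}^p\|[D_r,S]\|^2=\sum_{j,l}|S_{jl}|^2\,|a_j-a_l|^2 .\tag{2}$$
The weighted distance $d_D(X,Y)$ is the infimum of the $D$-lengths of paths from $X$ to the set $Y\mathcal G_n$.

For $p=1$, (2) is the metric proposed in [1]. Repeated joint eigenvalues are allowed, in which case (2) is a semi-norm. The $D$-length of $X(t)$ equals the Frobenius length of the path $X(t)DX(t)^*$. Since that path ends at a tuple diagonalised by $Y$,
$$\operatorname{off}(Y^*AY)\leqslant d_D(X,Y).\tag{3}$$

### 2.1. Labelled bases

To reverse (3) with $Y=I$, the basis $X$ will be turned into the standard basis one scale at a time. At each scale only columns with nearby labels are mixed. Fix distinct points $b_1,\dots,b_n\in\mathbb R^p$, attached to the standard basis vectors.

**Definition 2.** A labelled basis is a pair $(X,z)$, where $X\in\mathcal U_n$ and $z_j\in\mathbb R^p$ is the label of the $j$th column. Its cost with respect to a kernel $\psi$ on $\mathbb R^p\times\mathbb R^p$ is
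$$c(\psi;X,z)=\sum_{i,j}|X_{ij}|^2\,\psi(b_i,z_j).$$

Let $K\geqslant3$ be the ratio between successive scales, and put $\lambda=p/K^6$. Let $\sigma(x,y)$ be $1$ if $x\ne y$ and $0$ otherwise. For $h>0$ define
$$\gamma_h(x,y)=\sum_{r=1}^p h^2\bigl(1-e^{-(x_r-y_r)^2/h^2}\bigr),\qquad \psi_h=\gamma_h+\lambda h^2\sigma .$$
The summands satisfy
$$\tfrac12\min\{u^2,h^2\}\leqslant h^2(1-e^{-u^2/h^2})\leqslant\min\{u^2,h^2\}.\tag{4}$$
On any finite set, each of $\sigma,\gamma_h,\psi_h$ has the form $|\Phi(x)-\Phi(y)|^2$ for a map $\Phi$ into a Euclidean space. For $\gamma_h$ this follows from positive definiteness of the Gaussian kernel, which also allows $|\Phi(x)|^2=ph^2/2$ for all $x$.

## 3. Theoretical results

The first lemma finds a well localised basis of a nearly invariant subspace. Let $\Phi_\alpha$ be finitely many real diagonal $n\times n$ matrices, and put $\psi_{il}=\sum_\alpha((\Phi_\alpha)_{ii}-(\Phi_\alpha)_{ll})^2$. For an $n\times n$ matrix $T$, define
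$$\varphi(T)=\sum_{i,l}|T_{il}|^2\psi_{il}=\sum_\alpha\|[\Phi_\alpha,T]\|^2 .$$
For an orthogonal projection $P$, let $\beta(P)$ be the minimum of
$$\sum_j\sum_i|(v_j)_i|^2\,\psi_{i\,i_j}$$
over orthonormal bases $(v_j)$ of the range of $P$ and indices $i_j\in\{1,\dots,n\}$, not necessarily distinct.

**Lemma 3.** *Assume $u\leqslant\psi_{il}\leqslant\Delta u$ for all $i\ne l$, where $u>0$ and $\Delta\geqslant2$. Then $\beta(P)\leqslant C(\log\Delta)\varphi(P)$ for every orthogonal projection $P$.*

Step 2 below uses the sampling procedure for determinantal processes in [11]. Selected columns of a projection are also used to build localised bases in [12]. Step 3 uses leverage score sampling, as in [13], to remove the dependence on the rank.

**Proof.** Scale so that $u=1$. Assume the rank $k$ of $P$ satisfies $0<k<n$, the other cases being trivial. Put
$$\nu(P)=\sum_iP_{ii}(1-P_{ii})=\sum_{i\ne l}|P_{il}|^2\leqslant\varphi(P).$$

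*Step 1: a crude bound.* Let $L$ index $k$ largest diagonal entries of $P$, and let $t$ be the smallest of these entries. Put $d=\sum_{i\in L}(1-P_{ii})=\sum_{i\notin L}P_{ii}$. Then $\nu(P)\geqslant td+(1-t)d=d$.

By polar decomposition, the range of $P$ has an orthonormal basis matrix $V$, with columns indexed by $L$, whose $L\times L$ block is $(P_{LL})^{1/2}$. Since $(P_{LL})^{1/2}\succeq P_{LL}$, it follows that $1-V_{jj}^2\leqslant2(1-P_{jj})$. Taking $i_j=j$ gives, for every projection,
$$\beta(P)\leqslant2\Delta\,\nu(P).\tag{5}$$

*Step 2: removing vectors one at a time.* Choose $i$ with probability $P_{ii}/k$. Put $v=Pe_i/\sqrt{P_{ii}}$ and $P'=P-vv^*$. Then $P'$ is a projection of rank $k-1$, and $\mathbb E\,vv^*=P/k$. The expected cost of $v$ with index $i$ is $\varphi(P)/k$.

For any real diagonal $\Phi$, the identity $\frac12\|[\Phi,P]\|^2=\operatorname{tr}(\Phi^2P)-\operatorname{tr}(\Phi P\Phi P)$ gives
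$$\tfrac12\|[\Phi,P']\|^2-\tfrac12\|[\Phi,P]\|^2=-v^*\Phi^2v+2v^*\Phi P\Phi v-(v^*\Phi v)^2 .$$
Here $\mathbb E\,v^*\Phi^2v=\mathbb E\,\Phi_{ii}^2$ and $\mathbb E\,v^*\Phi P\Phi v=\operatorname{tr}(\Phi P\Phi P)/k=\mathbb E\,\Phi_{ii}v^*\Phi v$. The expected change is therefore $-\mathbb E(\Phi_{ii}-v^*\Phi v)^2\leqslant0$. Thus $\varphi$ does not increase in expectation. Taking $\Phi=e_le_l^*$ shows the same for each $P_{ll}(1-P_{ll})$.

Fix $0<\varepsilon<1$ and repeat until the remaining projection $P^\circ$ has rank $\lfloor\varepsilon k\rfloor$. The removed vectors have expected total cost at most
$$\varphi(P)\sum_{\varepsilon k<j\leqslant k}\frac1j\leqslant\Bigl(1+\log\frac1\varepsilon\Bigr)\varphi(P).$$
Also $\mathbb EP^\circ\preceq\varepsilon P$, so $\mathbb E\,P^\circ_{ii}(1-P^\circ_{ii})\leqslant\min\{1-P_{ii},\varepsilon P_{ii}\}$. Applying (5) to $P^\circ$ gives, for every projection $P$ and index set $J$,
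$$\beta(P)\leqslant\Bigl(1+\log\frac1\varepsilon\Bigr)\varphi(P)+2\Delta\Bigl(\sum_{i\in J}(1-P_{ii})+\varepsilon\sum_{i\notin J}P_{ii}\Bigr).\tag{6}$$

*Step 3: a preliminary reflection.* Let the columns of $H$ be an orthonormal basis of $\ker P$. The $i$th row of $H$ has squared norm $n_i=1-P_{ii}$. Put $q_i=\min\{1,\Delta n_i\}$. Let $\Theta$ be diagonal with independent entries $\theta_i$, equal to $q_i^{-1/2}$ with probability $q_i$ and to zero otherwise. Define
$$M=(I+\Theta)H,\qquad \Pi=M(M^*M)^{-1}M^*,\qquad G=2\Pi-I .$$
Note that $M^*M\succeq I$ and that $G$ is a reflection. Put $\tilde P=GPG$ and $J=\{i:\theta_i=0\}$.

Since $\Phi_\alpha$ commutes with $\Theta$ and $(I-\Pi)M=0$,
$$(I-\Pi)\Phi_\alpha M=(I-\Pi)(I+\Theta)P\Phi_\alpha H .$$
Hence $\|(I-\Pi)\Phi_\alpha\Pi\|\leqslant\|(I+\Theta)P\Phi_\alpha H\|$. Now $\mathbb E(1+\theta_i)^2\leqslant4$, so $\mathbb E\varphi(\Pi)\leqslant4\varphi(P)$. The product rule for commutators gives $\varphi(\tilde P)\leqslant2\varphi(P)+8\varphi(G)$. Therefore
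$$\mathbb E\varphi(G)\leqslant16\varphi(P),\qquad \mathbb E\varphi(\tilde P)\leqslant130\varphi(P).\tag{7}$$

Writing $2H=M+(I-\Theta)H$ shows that $GH-\Theta H=\Pi(I-\Theta)H$. The rows of $\Theta H$ indexed by $J$ vanish, so
$$\eta:=\sum_{i\in J}(1-\tilde P_{ii})\leqslant\|GH-\Theta H\|^2\leqslant\|M^*(I-\Theta)H\|^2=\|H^*(I-\Theta^2)H\|^2 .$$
The last matrix is a sum of independent mean-zero terms, one for each row of $H$. Thus
$$\mathbb E\eta\leqslant\sum_{0<q_i<1}\frac{n_i^2}{q_i}=\frac1\Delta\sum_{n_i<1/\Delta}n_i\leqslant\frac{2\nu(P)}\Delta .$$
Moreover, $\sum_{i\notin J}\tilde P_{ii}=k-|J|+\eta$, and
$$\mathbb E(k-|J|)=\sum_i(q_i-n_i)\leqslant\Delta\sum_in_i(1-n_i)=\Delta\nu(P).$$
Apply (6) to $\tilde P$ with $\varepsilon=\Delta^{-2}$ and take expectations. This gives $\mathbb E\beta(\tilde P)\leqslant C(\log\Delta)\varphi(P)$.

Finally, the cost of a basis matrix $V$ is $\sum_\alpha\|\Phi_\alpha V-V\Psi_\alpha\|^2$, where $\Psi_\alpha$ is diagonal with entries $(\Phi_\alpha)_{i_ji_j}$. Multiplying a basis for $\tilde P$ by $G$ gives a basis for $P$, and so $\beta(P)\leqslant2\varphi(G)+2\beta(\tilde P)$. Taking expectations and using (7) completes the proof. □

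The next lemma passes from the scale $h$ to the scale $Kh$. When $K$ is large, it reduces the cost apart from a term due to distant entries. Define
$$\tau_r^2=\sum_{i,j:\ |b_{ir}-z_{jr}|>3h/K}|X_{ij}|^2,\qquad \tau^2=\sum_{r=1}^p\tau_r^2 .\tag{8}$$

**Lemma 4.** *Given $(X,z)$ and $h>0$, there exist a partition of $\mathbb R^p$ into half-open cubes of side $h$ and a labelled basis $(X',z')$ with the following properties. For each cube $R$, the columns of $X$ and of $X'$ indexed by $\{j:z_j\in R\}$ span the same subspace, and their new labels $z_j'$ lie in the closure of $R$. Moreover, for an absolute constant $C_0$,*
$$c(\psi_{Kh};X',z')\leqslant C_0\log K\Bigl(\frac pK\,c(\psi_h;X,z)+pK^2h^2\tau^2\Bigr).\tag{9}$$

**Proof.** Shift a grid of side $h$ uniformly at random, a standard device (see, for example, [14]). Call two points separated if they lie in different cubes. Then
$$\Pr(x,y\text{ separated})\leqslant\sum_r\min\{1,|x_r-y_r|/h\}.\tag{10}$$
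Let $P_R$ project onto the span of the columns of $X$ with $z_j\in R$. Apply Lemma 3 to each $P_R$ with $\psi_{il}=\psi_{Kh}(b_i,b_l)$ and $\Delta=K^6+1$. The resulting bases form $X'$. A new column with index $i$ is given the label $\operatorname{pr}_R(b_i)$, where $\operatorname{pr}_R$ is the nearest point map onto the closed cube.

In each coordinate, the distance from $x$ to $\operatorname{pr}_Ry$ is at most the larger of the distances from $x$ to $y$ and to $\operatorname{pr}_Rx$. Hence
$$\psi_{Kh}(x,\operatorname{pr}_Ry)\leqslant\psi_{Kh}(x,y)+\psi_{Kh}(x,\operatorname{pr}_Rx).$$
The last term contributes $\sum_{R,i}(P_R)_{ii}\psi_{Kh}(b_i,\operatorname{pr}_Rb_i)$ to the cost. It vanishes for $x\in R$, and is otherwise at most $\psi_{Kh}(x,z_j)$ for every $z_j\in R$. Writing the kernel as a subscript on $\varphi$, it follows that
$$c(\psi_{Kh};X',z')\leqslant C\log K\sum_R\varphi_{\psi_{Kh}}(P_R)+\sum_{b_i,z_j\text{ separated}}|X_{ij}|^2\psi_{Kh}(b_i,z_j).\tag{11}$$
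The expectations of the two sums are now estimated for each part of $\psi_{Kh}=\gamma_{Kh}+\lambda K^2h^2\sigma$. Let $e,e',m,c$ be the costs of $(X,z)$ for $\gamma_h,\gamma_{Kh},\sigma,\psi_h$ respectively. Then, using (4),
$$c=e+\lambda h^2m,\qquad e'\leqslant2e+K^2h^2\tau^2.\tag{12}$$

*The kernel $\sigma$.* Let $\mu$ be the sum of $|X_{ij}|^2$ over separated pairs $b_i,z_j$. If $E_R$ is the coordinate projection onto $\{i:b_i\in R\}$, then
$$\sum_R\varphi_\sigma(P_R)\leqslant\sum_R\|P_R-E_R\|^2=2\mu .$$
By (4), the square of the right side of (10) is at most $2p\gamma_h(x,y)/h^2$, and it vanishes when $x=y$. The Cauchy–Schwarz inequality gives $\mathbb E\mu\leqslant\sqrt{2pme}/h$. Since $c\geqslant2h\sqrt{\lambda me}$,
$$\lambda K^2h^2\,\mathbb E\mu\leqslant K^2\sqrt{p\lambda}\;c=\frac pK\,c .\tag{13}$$

*The kernel $\gamma_{Kh}$.* Put $s=3h/K$. By (10) and the bound $\gamma_{Kh}\leqslant pK^2h^2$, the second sum in (11) has expectation at most
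$$\frac{ps}h\,e'+pK^2h^2\tau^2.\tag{14}$$
For the first sum, represent $\gamma_{Kh}$ on the points $b_i,z_j$ by a map $\Phi$ with $|\Phi|^2=pK^2h^2/2$. Put $\Phi_\alpha=\operatorname{diag}(\Phi(b_i)_\alpha)$ and $w_{jl}=\sum_\alpha|(X^*\Phi_\alpha X)_{jl}|^2$. Then
$$\sum_R\varphi_{\gamma_{Kh}}(P_R)=2\sum_{z_j,z_l\text{ separated}}w_{jl},\qquad \sum_{j\ne l}w_{jl}\leqslant e'.$$
The inequality holds because $e'=\sum_\alpha\|X^*\Phi_\alpha X-\operatorname{diag}(\Phi(z_j)_\alpha)\|^2$.

Fix a coordinate $r$ and use the de la Vallée Poussin cut-off
$$\chi(u)=2(1-|u|/2)_+-(1-|u|)_+,\qquad T_{ij}=X_{ij}\,\chi\bigl((b_{ir}-z_{jr})/s\bigr).$$
The function $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Hence $\|X-T\|\leqslant\tau_r$, and $(T^*\Phi_\alpha T)_{jl}=0$ whenever $|z_{jr}-z_{lr}|>4s$.

Each of the two triangular functions in $\chi$ is the Fourier transform of a probability measure. Entrywise multiplication by it is therefore an average of left and right multiplications by diagonal unitaries. Thus $\|T\|_{\rm op}\leqslant3$. From
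$$X^*\Phi_\alpha X-T^*\Phi_\alpha T=X^*\Phi_\alpha(X-T)+(X-T)^*\Phi_\alpha T$$
it follows that
$$\sum_{|z_{jr}-z_{lr}|>4s}w_{jl}\leqslant16\sum_\alpha\|\Phi_\alpha(X-T)\|^2\leqslant8pK^2h^2\tau_r^2 .$$
The right side of (10) is at most $4ps/h$ plus the number of coordinates which differ by more than $4s$. Therefore
$$\mathbb E\sum_R\varphi_{\gamma_{Kh}}(P_R)\leqslant\frac{24p}K\,e'+16pK^2h^2\tau^2.\tag{15}$$

By (12)–(15), the expectation of the right side of (11) is at most the right side of (9). Some shift of the grid thus satisfies (9). □

The term $\sigma$ was included in the cost because it controls the size of the rotation from one basis to the next.

**Lemma 5.** *Let $(X,z)$ and $(X',z')$ have costs $m$ and $m'$ for $\sigma$. Suppose $X^*X'$ is block diagonal for some partition of the indices. After reordering the labelled columns of $X'$ within blocks and changing their signs or phases, $X'=Xe^S$, where $S$ is skew-adjoint and block diagonal, and $\|S\|^2\leqslant C(m+m')$. In the real case $S$ is real.*

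**Proof.** For $V\in\mathcal U_n$ put $\omega(V)=\sum_j(1-\max_i|V_{ij}|^2)$. Then
$$\omega(V)\leqslant\min_{Q\in\mathcal G_n}\|V-Q\|^2\leqslant4\omega(V).\tag{16}$$
The first inequality holds column by column. For the second, the entries with $|V_{ij}|^2>1/2$ occupy distinct rows and columns. Extend their positions to a permutation, and give $Q$ the phases of $V$ there. A column containing such an entry contributes $2(1-|V_{ij}|)$, and any other column contributes at most $2$. This proves (16).

Since the $b_i$ are distinct, $\omega(X)\leqslant m$ and $\omega(X')\leqslant m'$. By (16) and the triangle inequality, $\omega(X^*X')\leqslant8(m+m')$.

Apply (16) to each block $V$ of $X^*X'$, and adjust its columns so that $\|V-I\|^2\leqslant4\omega(V)$. If $V$ is real and $\det V=-1$, then $-1$ is an eigenvalue, so $\|V-I\|\geqslant2$. Changing the sign of one column then corrects the determinant and at most doubles $\|V-I\|$. Each block now has a skew-adjoint logarithm, real in the real case, with eigenvalues in $\mathrm i[-\pi,\pi]$. Its norm is at most $\frac\pi2\|V-I\|$. Summing the squares over the blocks proves the lemma. □

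**Theorem 6.** *Let $A=XDX^*$ be a commuting $p$-tuple of $n\times n$ real symmetric or Hermitian matrices, and let $Y\in\mathcal U_n$. There is a smooth path from $X$ to $Y\mathcal G_n$ of $D$-length at most $\kappa\operatorname{off}(Y^*AY)$, with $\kappa$ as in (1). In particular,*
$$\operatorname{off}(Y^*AY)\leqslant d_D(X,Y)\leqslant\kappa\operatorname{off}(Y^*AY).$$

**Proof.** By left invariance, assume $Y=I$. Put $b_{ir}=(A_r)_{ii}$ and
$$\delta^2=\sum_{i,j}|X_{ij}|^2\,|b_i-a_j|^2,\tag{17}$$
so that $\delta=\operatorname{off}(A)$. If $\delta=0$, the columns of $X$ belonging to each joint eigenvalue span a coordinate subspace. Rotating within these subspaces reaches $\mathcal G_n$ with zero length. If $\delta>0$, perturb the $b_i$ to make them distinct while at most doubling $\delta$.

It suffices to construct, for arbitrary $a_j$ and distinct $b_i$ with $\delta>0$, a path of length at most $Cp^6\delta$. Indeed, (2) and (17) involve only the distances among at most $2n$ points. By the Johnson–Lindenstrauss lemma [15], these points can be mapped into a Euclidean space of dimension at most $C\log2n$, with each distance multiplied by a factor in $[1,2]$. Applying the construction to their images gives the other half of (1).

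*Step 1: the sequence of bases.* Take $K=C_1p\log2p$, with the absolute constant $C_1$ so large that $K\geqslant3$ and $C_0p\log K\leqslant K/2$. Put $h_k=K^kh_0$ for $k\geqslant-1$, where $h_0>0$ is so small that $(p+\lambda)nh_0^2\leqslant\delta^2$. Choose $N\geqslant1$ with $h_N\geqslant\max_{j,l}|a_j-a_l|_\infty$.

Start from $(X_0,z^0)=(X,a)$. For $0\leqslant k<N$, apply Lemma 4 at the scale $h_k$ and then Lemma 5. This produces $(X_{k+1},z^{k+1})$ with $X_{k+1}=X_ke^{S_k}$. Finally, apply Lemma 5 with a single block to $(X_N,z^N)$ and $(I,b)$. Then
$$Q=Xe^{S_0}e^{S_1}\cdots e^{S_N}\in\mathcal G_n,\qquad\|S_k\|^2\leqslant C(m_k+m_{k+1}),\tag{18}$$
where $m_k=c(\sigma;X_k,z^k)$ and $m_{N+1}=0$.

*Step 2: summing over scales.* For $k<N$, the $(j,l)$ entry of $e^{S_k}$ vanishes unless $|z^k_j-z^{k+1}_l|_\infty\leqslant h_k$. Hence the $(j,l)$ entry of $X^*X_k$ vanishes unless
$$|a_j-z_l^k|_\infty\leqslant h_0+\dots+h_{k-1}\leqslant2h_{k-1}.$$
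Fix $r$, and split $X=X^{\rm near}+X^{\rm far}$ according to whether $|b_{ir}-a_{jr}|\leqslant h_{k-1}$. The matrix $X^{\rm near}X^*X_k$ vanishes at all positions $(i,l)$ with $|b_{ir}-z^k_{lr}|>3h_{k-1}$. The norm of $X_k$ on those positions is therefore at most $\|X^{\rm far}\|$.

Let $t_k$ be the quantity $\tau$ of (8) for $(X_k,z^k)$ at the scale $h_k$. Then
$$\sum_kh_{k-1}^2t_k^2\leqslant\sum_{i,j,r}|X_{ij}|^2\sum_{k:\ h_{k-1}<|b_{ir}-a_{jr}|}h_{k-1}^2\leqslant2\delta^2 .$$
Put $c_k=c(\psi_{h_k};X_k,z^k)$. The choices of $h_0$ and $K$, together with (9), give
$$c_0\leqslant\delta^2,\qquad c_{k+1}\leqslant\tfrac12c_k+\tfrac12K^5h_{k-1}^2t_k^2 .$$
Thus $\sum_{k=0}^Nc_k\leqslant4K^5\delta^2$. Since $h_k^2m_k\leqslant c_k/\lambda$, (18) implies
$$p\sum_{k=0}^Nh_k^2\|S_k\|^2\leqslant CK^{11}\delta^2.\tag{19}$$

*Step 3: the path.* Performing the rotations in (18) in succession would add their lengths, whereas (19) controls only a sum of squares. They are therefore performed simultaneously. The path
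$$Z(t)=Qe^{-tS_N}\cdots e^{-tS_1}e^{-tS_0},\qquad0\leqslant t\leqslant1,$$
runs from $Q$ to $X$. With $W_k=e^{-tS_{k-1}}\cdots e^{-tS_0}$ and $\Omega_k=W_k^*S_kW_k$, it satisfies $Z^*\dot Z=-\sum_k\Omega_k$.

Say that a matrix has width $w$ if its $(j,l)$ entry vanishes whenever $|a_j-a_l|_\infty>w$. Widths add under multiplication. Each label has moved by at most $h_0+\dots+h_{k-1}\leqslant h_k/2$ before stage $k$. Hence the block diagonal matrices $S_k$ and $e^{-tS_k}$ have width $2h_k$. For $k=N$ this holds by the choice of $N$. Consequently $W_k$ has width $h_k$ and $\Omega_k$ has width $4h_k$.

For a position $(j,l)$ with $d=|a_j-a_l|_\infty$, the Cauchy–Schwarz inequality now gives
$$d^2\Bigl|\sum_k(\Omega_k)_{jl}\Bigr|^2\leqslant\Bigl(\sum_{k:\ 4h_k\geqslant d}\frac{d^2}{h_k^2}\Bigr)\sum_kh_k^2|(\Omega_k)_{jl}|^2\leqslant18\sum_kh_k^2|(\Omega_k)_{jl}|^2 .$$
Sum over $j,l$, using $|a_j-a_l|^2\leqslant pd^2$ and $\|\Omega_k\|=\|S_k\|$. By (19),
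$$|Z^*\dot Z|_D^2\leqslant18p\sum_kh_k^2\|S_k\|^2\leqslant CK^{11}\delta^2 .$$
The reversed path therefore has length at most $CK^{11/2}\delta\leqslant Cp^6\delta$. The lower bound is (3). □

## 4. Consequences, two examples, and a discussion

**Corollary 7.** *Any two commuting $p$-tuples $A,B$ of $n\times n$ real symmetric, or Hermitian, matrices are joined by a path of such tuples of Frobenius length at most $(2\kappa+1)\|A-B\|$.*

**Proof.** Let $Y$ diagonalise $B$. Then $\operatorname{off}(Y^*AY)\leqslant\|A-B\|$. Theorem 6 gives a path of length at most $\kappa\|A-B\|$ from $A$ to a tuple $A'$ diagonalised by $Y$. The segment from $A'$ to $B$ consists of commuting tuples and has length at most $(\kappa+1)\|A-B\|$. □

In particular, two complex normal matrices are joined by a normal path whose Frobenius length is at most an absolute constant times their Frobenius distance.

**Corollary 8.** *Let $A$ be any $p$-tuple of $n\times n$ real symmetric or Hermitian matrices, and put $\rho(X)=\operatorname{off}(X^*AX)$. For all $X,Y\in\mathcal U_n$ there is a path from $X$ to $Y\mathcal G_n$ on which*
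$$\rho\leqslant(\kappa+1)\rho(X)+\kappa\rho(Y).$$
*Thus every $X$ is joined to a global minimiser by a path on which $\rho\leqslant(2\kappa+1)\rho(X)$.*

**Proof.** Let $D$ be the diagonal part of $X^*AX$ and put $B=XDX^*$. Then $\|A-B\|=\rho(X)$, so $\operatorname{off}(Y^*BY)\leqslant\rho(X)+\rho(Y)$. On the path given by Theorem 6 for $B$,
$$\rho(X(t))\leqslant\|A-X(t)DX(t)^*\|\leqslant\rho(X)+\kappa\bigl(\rho(X)+\rho(Y)\bigr).$$
The last claim follows because $\rho$ is constant on $Y\mathcal G_n$. □

Theorem 6 also bears on the centroid of [1]. Diagonalise each observed matrix separately as $A_r=X_rD_rX_r^*$, and put $f(Y)=\sum_rd_{D_r}(X_r,Y)^2$. The single-matrix case gives $\rho^2\leqslant f\leqslant C\rho^2$. A minimiser of this weighted centroid cost therefore has residual within an absolute factor of the least possible.

Two examples show the limits of the results. Both use a determinant winding argument of the kind introduced by Exel and Loring [16].

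**Example 9** (Reordering is necessary). Let $n\geqslant3$, $\zeta=e^{2\pi\mathrm i/n}$ and $Z=\operatorname{diag}(1,\zeta,\dots,\zeta^{n-1})$. The real and imaginary parts of $Z$ and of $\zeta Z$ form two commuting pairs with the same joint spectrum. Their distance is at most $2\pi/\sqrt n$.

A path between them with constant joint spectrum gives unitaries $Z(t)$ with $\det(Z^*Z(t))=1$. If $\|Z(t)-Z\|<2$ throughout, the trace of the principal logarithm of $Z^*Z(t)$ is continuous and lies in $2\pi\mathrm i\mathbb Z$. It starts at $0$ and ends at $2\pi\mathrm i$, which is impossible. Every such path thus has length at least $2$. Hence, already for $p=2$, Corollary 7 fails if the joint spectrum is required to stay fixed.

**Example 10** (The spectral norm). Let $S=(S_1,S_2,S_3)$ be the spin-$j$ matrices divided by $j+1$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. The following facts are standard [17,18].

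- $\sum_rS_r^2=\frac j{j+1}I$.
- $\sum_rS_r\otimes\sigma_r$ is invertible, with $2j+2$ positive and $2j$ negative eigenvalues.
- The coherent state projections $P_x$ on the unit sphere satisfy $\int P_x=I$ and $\int x_rP_x=S_r$ for a multiple of surface measure.

By Carathéodory's theorem, the integrals can be replaced by a common finite sum with positive weights. Thus $S$ is a compression of a diagonal triple $M$ with $\sum_rM_r^2=I$. Let $S'$ be the compression of $M$ to the orthogonal complement. Compressing $\sum_rM_r^2=I$ gives
$$\|M_r-S_r\oplus S_r'\|_{\rm op}\leqslant(j+1)^{-1/2}.$$

For a triple $T$, let $T(\theta)$ be the quadruple $(T\sin\theta,I\cos\theta)$. With $\theta_k=k\pi/L$, put
$$A^0=\bigoplus_{k=0}^{L-1}S(\theta_k)\oplus\bigoplus_{k=1}^{L-1}S'(\theta_k),\qquad B^0=\bigoplus_{k=0}^{L-1}S(\theta_{k+1})\oplus\bigoplus_{k=1}^{L-1}S'(\theta_k).$$
In each, replace $S(\theta_k)\oplus S'(\theta_k)$ by $M(\theta_k)$ for $0<k<L$. The remaining summand, $S(0)$ or $S(\pi)$, is scalar. This gives commuting Hermitian quadruples $A$ and $B$ with joint spectra on the unit sphere.

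Join $A$ to $A^0$ linearly, then $A^0$ to $B^0$ by advancing the angles, then $B^0$ to $B$ linearly. Each matrix on this auxiliary path stays within spectral distance $C(j^{-1/2}+L^{-1})$ of the corresponding matrix of $A$.

For a quadruple $F$, define $\Gamma(F)=F_4\otimes I+\mathrm i\sum_{r\leqslant3}F_r\otimes\sigma_r$. Since $\Gamma(A)$ is unitary, $\Gamma$ is invertible on the convex set
$$\mathcal B=\{F:\ \max_r\|F_r-A_r\|_{\rm op}<1/4\}.$$
Thus $\det\Gamma$ has a continuous argument on $\mathcal B$, and for large $j,L$ the auxiliary path lies in $\mathcal B$. The changes of argument on its first and last pieces cancel. The change on the middle piece equals that of $\det\Gamma(S(\theta))$ over $0\leqslant\theta\leqslant\pi$, which is $\pi(2j+2)-\pi(2j)=2\pi$.

For a commuting quadruple, however, $\det\Gamma$ is the product of the squared norms of the joint eigenvalues, and so is non-negative. Every commuting path from $A$ to $B$ must therefore leave $\mathcal B$, although $\max_r\|A_r-B_r\|_{\rm op}\to0$ as $j,L\to\infty$. No spectral norm version of Corollary 7 with a constant independent of $n$ holds for Hermitian quadruples.

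It is remarked that the path in Theorem 6 is built from both of its end points. Corollary 8 bounds the height of the barriers around local minima, but it neither excludes such minima nor gives an algorithm for finding the global one. The exponent in (1) has not been optimised, and whether $\kappa$ can be taken independent of both $n$ and $p$ is not settled here.

## 5. Conclusion

For a fixed number of commuting matrices, the eigenvalue-weighted distance between bases, taken up to order and sign, is equivalent to the least-squares residual uniformly in the matrix size and the eigenvalues. In the Frobenius norm, the detours forced by the commutativity constraint and the relative barriers of the joint diagonalisation cost therefore stay bounded as the matrices grow. For arbitrarily many matrices they grow at most polylogarithmically in the size.
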